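# Convex Minimization with Costly Zero Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function $f:K\subset\mathbb R^d\to[-1,1]$ through an oracle that charges $c(\eta)$ for a value with adversarial error $\eta$. We show that $\tilde O(d^2)$ queries find an $\varepsilon$-minimizer, and that no query needs accuracy finer than $\varepsilon/d$, up to logarithmic factors. Both bounds are optimal. This determines the query complexity of approximately convex optimization at the largest noise level for which the problem is tractable.

Most of the queries can be much coarser. Whenever $c(\eta)$ grows at most quadratically in $1/\eta$, the total cost is $\tilde O(d^2\, c(\varepsilon/\sqrt d))$. The proof rests on a cutting plane theorem for arbitrary finite sets. Our procedure is economical in queries but is not computationally efficient.

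## 1. Introduction

The value of an objective is often produced by a subroutine whose price depends on the error $\eta$ we are willing to accept. Paes Leme and Schneider (2020) called such a subroutine a *costly zero order oracle*. Their examples include:

- binary search with threshold queries, where $c(\eta)=\log(1/\eta)$;
- thresholds fixed in advance, where $c(\eta)=1/\eta$;
- an inner optimization problem solved by a gradient method, where $c(\eta)=\eta^{-\alpha}$;
- averaging random samples, where $c(\eta)\approx\eta^{-2}$.

They showed that a linear function can be reconstructed at cost $O(d\,c(\varepsilon/d))$. We ask what it costs to minimize an arbitrary convex function.

**Oracle model** We are given a convex body $K\subset\mathbb R^d$ and an oracle for an unknown convex function $f:K\to[-1,1]$. A query is a pair $(x,\eta)$ with $x\in K$. The answer is any number within $\eta$ of $f(x)$, and may be chosen by an adversary who sees the entire past. The query costs $c(\eta)$, where $c$ is non-increasing.

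**Optimization task** Given $\varepsilon,\delta\in(0,1/2)$, we must output, with probability at least $1-\delta$, an *$\varepsilon$-minimizer*: a point $x\in K$ with $f(x)\le\inf_K f+\varepsilon$. We assume no smoothness or Lipschitz bound. The notation $\tilde O$ hides powers of $\log(d/(\varepsilon\delta))$.

Two limits are known for small $\varepsilon$. Even with exact values, $\tilde\Omega(d^2)$ queries are needed. Even with polynomially many queries, some of them must have accuracy $\tilde O(\varepsilon/d)$. Each limit has been reached separately, but to our knowledge no procedure reaches both.

**Main Results and Techniques** We reach both limits, and use the finest accuracy only $\tilde O(d)$ times.

**Theorem 1** *There is a number $\ell=\log^{O(1)}(d/(\varepsilon\delta))$ and a randomized procedure that finds an $\varepsilon$-minimizer with probability at least $1-\delta$ using only the accuracies*
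$$\eta_j=\frac{\varepsilon}{2^j\,\ell\sqrt d},\qquad j=0,1,\dots,\lfloor\log_2\sqrt d\rfloor .$$
*It makes at most $\ell d^2/4^j$ queries of accuracy $\eta_j$.*

The first consequence concerns a fixed noise level. Section 6 shows that it is optimal in both parameters.

**Corollary 2** *If every value of $f$ may be corrupted by up to $\varepsilon/(\ell d)$, an $\varepsilon$-minimizer can be found with $\tilde O(d^2)$ evaluations.*

Summing the costs in Theorem 1 gives the second.

**Corollary 3** *If $c(\eta/2)\le4c(\eta)$ for all $\eta\le 1/2$, an $\varepsilon$-minimizer can be found at cost $\tilde O(d^2\,c(\varepsilon/\sqrt d))$. If $c(\eta)=\eta^{-\alpha}$ with $\alpha\ge2$, the cost is $\tilde O(d\,c(\varepsilon/d))$.*

Thus for $\alpha\ge2$, the bound that Paes Leme and Schneider proved for reconstructing a linear function suffices, up to logarithms, for minimizing any convex function.

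Theorem 1 also covers random noise. Suppose each call has conditional bias at most $\varepsilon/(2\ell d)$ and conditional variance at most $\sigma^2$. A median of means reaches accuracy $\eta_j$ in $\tilde O(1+\sigma^2/\eta_j^2)$ calls, so $\tilde O(d^2+\sigma^2d^3/\varepsilon^2)$ calls suffice. In particular, random noise of size $\varepsilon/\sqrt d$ is essentially free.

The obvious plan for Theorem 1 is to make $\tilde O(d)$ cuts, estimating each from $\tilde O(d)$ values. It meets two obstacles.

The first is variance. To tolerate bias $\varepsilon/d$ we must smooth $f$ over a large region. There $f$ itself may fluctuate by $\varepsilon$, while we can afford only $\varepsilon/\sqrt d$. In Section 3 we deliberately move *uphill*, and show that this leads to a Gaussian under which $f$ is nearly constant with probability at least $1/2$.

The second is that the estimated cut is still slightly tilted, so it can remove a minimizer lying in a distant corner. We therefore remove only the points that violate the cut by more than their own error bar. The surviving set is not convex, and the usual volume arguments do not apply. In Section 4 we show that $\tilde O(d)$ cuts suffice anyway, using a potential built from mutual information at many resolutions. Section 5 combines the two parts.

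### 1.1. Related Work

Protasov (1996) minimizes a convex function with $\tilde O(d^2)$ exact values. Lee, Sidford and Vempala (2018) achieve this count in polynomial time, tolerating errors polynomially smaller than $\varepsilon/d$. Zhang et al. (2026) prove a matching lower bound for randomized algorithms. At noise level $\varepsilon/d$, the simulated annealing method of Belloni et al. (2015) uses $\tilde O(d^{4.5})$ evaluations. Risteski and Li (2016) show that this noise level is essentially the largest possible.

For unbiased noise of constant variance, Lattimore and György (2023) and Fokkema et al. (2024) obtain a leading term $\tilde O(d^3/\varepsilon^2)$ in the unconstrained setting and on domains such as the ball, respectively. A recent preprint (arXiv:2612.49284) reports an exponent below $3$, and Rajaraman and Han (2026) prove a lower bound of $\Omega(d^{5/2}/\varepsilon^2)$ for small $\varepsilon$. We do not improve that leading term. Our contribution there is the additive $d^2$ together with the tolerance to bias.

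Oracles with adjustable accuracy are studied by Bachoc et al. (2022) in one dimension and by Suvorikova et al. (2026) for gradient-free methods. Paing and Jacot (2026) study costly gradients and also find a change of behavior at exponent $2$.

Section 2 combines Gaussian smoothing (Nesterov and Spokoiny, 2017) with randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The sparse correlation estimate in Section 3 is in the style of Plan and Vershynin (2013). The potential in Section 4 is designed to interpolate between the log-volume used in cutting plane methods and the log-determinant used in optimal design (Kiefer and Wolfowitz, 1960).

## 2. Warm up: nearly constant functions

**Notation** Let $L=\lceil C_0\log(d/(\varepsilon\delta))\rceil$. The absolute constant $C_0$ is large enough that $L$ exceeds every other absolute constant below. An event holds *with high probability* (w.h.p.) if it fails with probability $O(e^{-L})$. We use only $d^2L^{O(1)}$ such events, so together they fail with probability at most $\delta$.

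We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $Z,Z_i$ for independent standard Gaussian vectors. Given $G:\mathbb R^N\to\mathbb R$, a level $t$ and a width $W$, the *clipped* function is
$$\bar G=\max\{-W,\min\{W,G-t\}\}.$$
Clipping an oracle answer does not increase its error.

We first estimate the smoothed gradient of a function with small range, using few accurate queries.

**Lemma 4** *Let $b=\mathbb E[\bar G(Z)Z]$, let $1\le m\le L$ be an integer, and put $\zeta=L^22^{-m}W$. There is a procedure that queries $G$ at standard Gaussian points and returns $\hat b$ such that, for every fixed unit vector $u$,*
$$\mathbb E\big(|\langle\hat b-b,u\rangle|-\zeta\big)_+\le e^{-L}\zeta .$$
*It uses the accuracies $2^{-j}W$ for $0\le j\le m$, and w.h.p. uses the $j$th at most $2L^34^{m-j}$ times.*

**Proof** Draw $n=4^mL^3$ points $Z_i$ and query each at accuracy $W$. After receiving an answer at accuracy $2^{-j}W$ with $j<m$, toss a fresh coin. With probability $1/4$, query the same point at accuracy $2^{-j-1}W$.

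Let $\chi_{ij}$ indicate that point $i$ reaches stage $j$, and let $Y_{ij}$ be the clipped answer. Set
$$Y_i=Y_{i0}+\sum_{j=1}^m4^j\chi_{ij}(Y_{ij}-Y_{i,j-1}),\qquad \hat b=\frac1n\sum_iY_iZ_i .$$
Write $e_{ij}=Y_{ij}-\bar G(Z_i)$ and $\xi_i=\langle Z_i,u\rangle$. Then $n\langle\hat b-b,u\rangle$ equals
$$\sum_i\big(\bar G(Z_i)\xi_i-\langle b,u\rangle\big)+\sum_{i}\sum_{j<m}\xi_ie_{ij}\big(4^j\chi_{ij}-4^{j+1}\chi_{i,j+1}\big)+\sum_i\xi_ie_{im}4^m\chi_{im}.$$

Each of the following statements fails with probability $e^{-\Omega(L^2)}$. We have $|\xi_i|\le L$ for all $i$, and $\sum_i\chi_{ij}\le2n4^{-j}$ for all $j$. This gives the query count and bounds the third sum by $2Ln2^{-m}W$. The first sum has independent, centered, $O(W)$-subgaussian terms, so it is $O(LW\sqrt n)$.

Conditionally on the points $Z_i$, the second sum is a martingale, because $e_{ij}$ is fixed before the next coin is tossed. Its increments are at most $B=3L2^mW$. Its conditional variances sum to at most $v=6L^2mnW^2$. By the inequality of Freedman (1975), the probability that this variance bound holds and the sum exceeds $a$ in absolute value is at most $2\exp(-a^2/(2v+2Ba/3))$. Hence the sum is $O(L\sqrt v+L^2B)$.

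Dividing by $n$ gives $|\langle\hat b-b,u\rangle|=O(L2^{-m}W)\le\zeta$. Finally, $|Y_i|\le4^{m+1}W$ always, so the error has second moment $e^{O(L)}\zeta^2$. Cauchy–Schwarz on the failure event completes the proof. ■

## 3. Flattening a convex function

We now find a Gaussian under which a given convex function is nearly constant. Shrinking the Gaussian would achieve this trivially, but would magnify the error of the gradient estimate. The theorem below pays for all shrinking by an increase in the value of the function.

**Theorem 5** *Let $g:\mathbb R^N\to\mathbb R$ be convex and $M$-Lipschitz, with $|g|\le4$ on $[-1,1]^N$ and $g(0)\ge\gamma>0$. Assume $N,M,1/\gamma\le e^{L/100}$, and put $W=\gamma/(20\sqrt N)$. With $O(NL^{23})$ queries of accuracy $\eta=W/L^5$ we can w.h.p. find $y\in[-\frac12,\frac12]^N$, $\omega\in(0,L^{-7}]^N$ and $t\ge0.9\gamma$ such that*
$$\Pr\big(|g(y+\omega\circ Z)-t|<W\big)\ge\tfrac12 \tag{1}$$
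*and*
$$\sum_i\frac1{\omega_i}\le L^8N\,\frac t\gamma. \tag{2}$$

A *state* is a pair $(y,\omega)$, and we write $G(Z)=g(y+\omega\circ Z)$. Every query point will be distributed as $y+\omega\circ Z$ with $|y_i|\le1/2$ and $\omega_i\le L^{-7}$, so w.h.p. it lies in $[-1,1]^N$. In the analysis we let the oracle answer everywhere and count leaving the cube as a failure.

Let $\vartheta=L^{-4}$. The *level* $t$ of a state is the $\lceil L^2/2\rceil$-th largest answer among $L^6$ independent samples of $G(Z)$. By Chernoff bounds, w.h.p.
$$\Pr(G\ge t-\eta)\ge\vartheta/4,\qquad\text{and}\qquad t\ge s-\eta\ \text{ whenever }\Pr(G\ge s)\ge\vartheta. \tag{3}$$
We assume (3) for every level computed. Clipping always refers to the current level.

**Definition 6 (Pattern)** *A pattern of size $k$ is a vector $\sigma\in\{-1,0,1\}^N$ with $k$ nonzero entries, where $k$ is a power of two and $\omega_i$ has a common value $\omega_\sigma$ on the support. Moving by $\sigma$ means adding $\sigma/(2L)$ to $y$ and halving $\omega_i$ on the support.*

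**The search** Start from $y=0$ and $\omega_i=L^{-7}$, and compute the level. For $k=1,2,4,\dots\le N$ in increasing order, and for each $r\in\{2^{-1},\dots,2^{-L}\}$, repeat the following trial $L^9$ times.

1. Draw a *base* $X\sim\mathcal N(0,(1-r^2)I)$. Query $G(X+rZ_i)$ for $i\le n=kL^{12}$, and let $Y_i$ be the clipped answers. Put $\hat b=\frac1n\sum_iY_iZ_i$.
2. Let $\sigma$ maximize $\langle\hat b,\sigma\rangle$ over patterns of size $k$. Skip the trial if there are none.
3. Compute the level $t'$ of the state obtained by moving by $\sigma$. If
$$t'\ge t+\frac{W\sqrt k}{L^6\omega_\sigma}, \tag{4}$$
accept that state with level $t'$ and restart the loops.

If all trials end without acceptance, return the current state and level.

We must show that some move is accepted as long as (1) fails. For a fixed $r$, define
$$b(x)=\mathbb E[\bar G(x+rZ)Z],\qquad V(x)=\operatorname{Var}\bar G(x+rZ).$$
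Call a base $x$ *good* if $|b(x)|\ge W/L^3$ and $V(x)\le24L|b(x)|^2$.

**Lemma 7** *If (1) fails, then for some $r$ the base is good with probability at least $L^{-6}$.*

**Proof** By (3), $\Pr(G\ge t+W)\le\vartheta$, so $\Pr(G\le t-W)\ge1/4$. Also $\Pr(G\ge t-W/2)\ge\vartheta/4$. Therefore $V:=\operatorname{Var}\bar G(Z)\ge\vartheta W^2/64$.

Let $r_j=2^{-j}$ and $u_j(x)=\mathbb E\bar G(x+r_jZ)$. Let $X_0=0,X_1,\dots$ have independent Gaussian increments, with $X_j\sim\mathcal N(0,(1-r_j^2)I)$. Then $u_j(X_j)$ is a martingale, and $X_j-X_{j-1}$ has covariance $3r_j^2I$. Applying the Gaussian Poincaré inequality to each increment and to the remainder gives
$$V\le3\sum_{j=1}^L\mathbb E|r_j\nabla u_j(X_j)|^2+4^{-L}M^2 .$$
The last term is at most $V/2$. Gaussian integration by parts gives $r_j\nabla u_j=b$ for $r=r_j$. So some $r$ has $\mathbb E|b(X)|^2\ge V/(6L)$.

Since $\mathbb EV(X)\le V$, bases with $|b(x)|^2<(V(x)+V)/(24L)$ contribute at most $V/(12L)$ to this expectation. All other bases are good. As $|b(x)|\le W$, they have probability at least $V/(12LW^2)\ge L^{-6}$. ■

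Fix this $r$. For a pattern $\sigma$ of size $k$, let
$$A_\sigma=\Big\{x\text{ good}:\ \langle b(x),\sigma\rangle\ge\frac{\sqrt k\,|b(x)|}{2L}\Big\}.$$
Call $\sigma$ *popular* if $\Pr(X\in A_\sigma)\ge e^{-2kL}$. The next lemma is the key step. A sparse direction that points uphill at an exponentially small fraction of the bases lifts an upper quantile of the entire Gaussian.

**Lemma 8** *Moving by a popular pattern passes the test (4).*

**Proof** Let $S$ be the support of $\sigma$, and let $R=1/(2L\omega_\sigma)\ge L^6/2$. A sample from the new state has the law of $G(R\sigma+X'+rZ)$. Here $X'$ is obtained from a base $X$ by multiplying the coordinates in $S$ by $\sqrt{(1/4-r^2)/(1-r^2)}$.

Gaussian concentration gives
$$\Pr(X\in A)\,\Pr(\operatorname{dist}(X,A)\ge a)\le e^{-a^2/4}$$
for every measurable set $A$ (Maurey, 1991). Apply this to $A_\sigma$ with $a=4\sqrt{kL}$, and note that $\mathbb E|X'-X|^2\le k$. With probability at least $0.8$, there is an $x\in A_\sigma$ with $|X'-x|\le5\sqrt{kL}$.

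Condition on such an $X'$ and fix $x$. Put $v=R\sigma+X'-x$, $u=v/|v|$ and $b=b(x)$. Then
$$R\sqrt k/2\le|v|\le2R\sqrt k,\qquad \langle b,u\rangle\ge\frac{|b|\sqrt k\,\big(R/(2L)-5\sqrt L\big)}{|v|}\ge\frac{|b|}{8L}.$$

Write $Z=Z_\perp+su$, where $s$ is a standard Gaussian independent of $Z_\perp$. Consider the convex function $\varphi(s)=G(x+rZ_\perp+rsu)$ and its clipped version $\bar\varphi$. Let
$$D=\mathbb E_s[\bar\varphi(s)s]=\mathbb E_s\bar\varphi'(s),$$
which is a function of $Z_\perp$. We have $\mathbb ED=\langle b,u\rangle$ and $\mathbb ED^2\le V(x)\le24L|b|^2$. By the Paley–Zygmund inequality, with probability $\Omega(L^{-3})$,
$$D\ge\frac{|b|}{16L}\ge\frac W{16L^4}.$$

Fix such a $Z_\perp$. Since $\varphi$ is convex, $\bar\varphi$ has total variation at most $4W$. The region $|s|>L$ therefore contributes at most $4We^{-L^2/2}\le D/2$ to $\mathbb E_s\bar\varphi'(s)$. So there is an $s_0\in[-L,L]$ with $\varphi(s_0)\ge t-W$ and $\varphi'(s_0)\ge D/2$. Convexity and $r\le1/2$ now give, whenever $s\ge0$,
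$$G(x+v+rZ)=\varphi\Big(s+\frac{|v|}r\Big)\ge t-W+\frac{W(R\sqrt k-L)}{32L^4}\ge t+\frac{2WR\sqrt k}{L^5}+\eta .$$
The right side is the threshold in (4) plus $\eta$. A sample from the new state reaches it with overall probability $\Omega(L^{-3})\ge\vartheta$. The lemma follows from (3). ■

**Proof of Theorem 5** We first account for the accepted moves. By convexity and symmetry, the initial state has $\Pr(G\ge g(0))\ge1/2$. Its level is thus at least $\gamma-\eta\ge0.9\gamma$, and levels only increase.

An accepted move raises $\sum_i1/\omega_i$ by $k/\omega_\sigma$. By (4), this is at most $L^6\sqrt N/W$ times the increase in $t$. Hence at all times
$$\sum_i1/\omega_i\le L^7N+20L^6Nt/\gamma,$$
which proves (2). Since $t\le5$, the sum stays below $2^{L-2}$, so each coordinate is moved fewer than $L-1$ times. Consequently $|y_i|\le1/2$, also in the states being tested. Moreover, $\omega$ takes at most $L$ distinct values, and the sizes of the accepted patterns sum to at most $NL$.

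A pass through the loops that accepts at size $k$ uses $O(kL^{22})$ queries. The final pass uses $O(NL^{22})$. This gives the query bound.

Now suppose (1) fails, and take $r$ from Lemma 7. Every $b\in\mathbb R^N$ has a pattern, of some size $k$, with
$$\langle b,\sigma\rangle\ge\sqrt k\,|b|/L. \tag{5}$$
To see this, choose a class of coordinates with equal $\omega_i$ that carries at least $|b|^2/L$ of the squared norm. Sort its magnitudes as $b_1\ge b_2\ge\cdots$. Their squares sum to at most $\sum_{k=1,2,4,\dots}kb_k^2$, so some $k$ has $kb_k^2\ge|b|^2/L^2$. Take the signs of the top $k$ entries.

There are at most $(2N)^k\le e^{kL}$ patterns of size $k$. So $X$ lies in $A_\sigma$ for some unpopular $\sigma$ with probability at most $2e^{-L}$. By Lemma 7 and pigeonholing, there is a $k$ for which the following hold together with probability at least $L^{-7}/2$:

- $X$ is good;
- every $\sigma$ with $X\in A_\sigma$ is popular;
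- $b(X)$ satisfies (5) with a pattern of size $k$.

Fix such a base. By subgaussian concentration and a union bound, w.h.p. every pattern of size $k$ satisfies, with $u=\sigma/\sqrt k$,
$$|\langle\hat b-b(X),u\rangle|\le O\big(W\sqrt{kL/n}\big)+\frac\eta n\sum_i|\langle Z_i,u\rangle|\le\frac W{4L^4}\le\frac{|b(X)|}{4L}.$$
The maximizing pattern then has $X\in A_\sigma$. It is therefore popular, and is accepted by Lemma 8. Among $L^9$ trials this happens w.h.p., so the search does not stop while (1) fails. ■

## 4. Cutting a non-convex set

Let $U_0\subset\mathbb R^d$ be any set of at most $e^{dL}$ points of norm at most $d$, and fix $\tau\in[e^{-L/10},1]$. We write $\tilde x=(x,1)$ and view affine functions of $x$ as linear functionals on $\mathbb R^{d+1}$. For a distribution $P$ on $U_0$ and a seminorm $\beta$ on $\mathbb R^{d+1}$, let
$$\|\beta\|_P=\mathbb E_{x\sim P}\,\beta(\tilde x)+\tau\sum_{j=1}^{d+1}\beta(e_j).$$
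For a linear functional $h$, we define $\|h\|_P$ by applying this to the seminorm $z\mapsto|h(z)|$.

**Definition 9 (Balanced cut)** *A cut is a pair $(h,\beta)$, where $h$ is linear and $\beta(z)=|Az|$ for some matrix $A$. It removes the points $x$ with $h(\tilde x)>\beta(\tilde x)$. It is balanced for $P$ if*
$$\mathbb E_{x\sim P}\big(h(\tilde x)-\beta(\tilde x)\big)_+\ge\tfrac13\big(\|h\|_P+\|\beta\|_P\big)>0 .$$

One should think of $h$ as an estimated hyperplane and of $\beta$ as its error bar. A balanced cut may remove very little probability, because $h$ may be heavy tailed under $P$. Nevertheless, a suitable choice of $P$ forces progress.

**Theorem 10** *One can assign to each nonempty $U\subseteq U_0$ a distribution $P_U$ on $U$ with the following property. Suppose each $U_{i+1}$ is obtained from $U_i$ by a cut that is balanced for $P_{U_i}$. If $U_n\neq\emptyset$, then $n\le4dL^8$.*

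For a positive definite $d\times d$ matrix $\Lambda$, let $I(P,\Lambda)$ be the mutual information between $x\sim P$ and $x+\Lambda^{-1/2}Z$. For $q\in\mathcal Q=\{2^{-j}:0\le j<L\}$, define
$$\Phi_q(P,\Lambda)=\frac{I(P,\Lambda)}q-\frac12\log\det\Lambda+\frac{\tau^2}2\operatorname{tr}\Lambda .$$
With $H$ denoting Shannon entropy, our potential is
$$\Psi(P)=H(P)+\sum_{q\in\mathcal Q}\min_{\Lambda\succ0}\Phi_q(P,\Lambda).$$
The minima exist by continuity and coercivity. The function $\Psi$ is upper semicontinuous, and we let $P_U$ maximize it over distributions on $U$.

The first lemma says that the optimal channel for $q$ resolves deviations of roughly $1/q$ times the average size, in every direction.

**Lemma 11** *Let $\Lambda$ minimize $\Phi_q(P,\cdot)$, and let $\xi=(\Lambda^{-1/2}Z,0)$. For every cut $(h,\beta)$,*
$$\mathbb E\big[|h(\xi)|+\beta(\xi)\big]\le\frac{9L}q\big(\|h\|_P+\|\beta\|_P\big).$$

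**Proof** The seminorm $\beta(z)=\sqrt{\pi/2}\,\mathbb E|\langle Z',Az\rangle|$ is an average of absolute values of linear functionals, where $Z'$ is an independent standard Gaussian. It therefore suffices to treat $h$. Write $h(\tilde x)=\langle u,x\rangle+u_0$, where we may assume $u\ne0$. Let $\nu^2=u^\top\Lambda^{-1}u$ be the variance of $h(\xi)$.

Replace $\Lambda$ by $\Lambda+uu^\top/\nu^2$. This doubles the determinant. The new channel is equivalent to the old one together with a conditionally independent observation $S+\mathcal N(0,1)$, where $S=h(\tilde x)/\nu$. So the mutual information grows by at most the information $I_1$ carried by that observation. Minimality gives
$$\frac{\log2}2\le\frac{I_1}q+\frac{\tau^2|u|^2}{2\nu^2}.$$

For any distribution $Q$ on the line, $I_1\le\mathbb E\,\mathrm{KL}(\mathcal N(S,1)\|Q)$. Let $p=q/20$. Take $Q$ to be the mixture of $\mathcal N(0,1)$ with weight $1-p$ and the density $e^{-|y|}/2$ with weight $p$.

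If $|S|\le1$, the first component bounds the divergence by $|S|+2p$. If $|S|>1$, the second bounds it by $\log(1/p)+|S|+1\le L|S|$. Therefore
$$\frac{\log2}2\le\frac1{10}+\frac{L\,\mathbb E_P|h(\tilde x)|}{q\nu}+\frac{\tau^2|u|^2}{2\nu^2}.$$
One of the last two terms is at least $0.12$. In either case $\mathbb E|h(\xi)|\le\nu\le9L\|h\|_P/q$. ■

**Lemma 12** *Let $P=P_U$, and let $(h,\beta)$ be balanced for $P$. Every distribution $P'$ on the surviving points of $U$ satisfies $\Psi(P')\le\Psi(P)-L^{-6}$.*

**Proof** Put $\phi=h-\beta$ and $\rho=|h|+\beta$, and scale so that $\|\rho\|_P=1$. Then $|\phi(z)-\phi(z')|\le\rho(z-z')$, and $\rho(\tilde x)\le d/\tau$ on $U_0$.

Let $s=\tau/(2d)$ and $P_s=(1-s)P+sP'$, so that $\|\rho\|_{P_s}\le2$. Let $\Lambda_q$ minimize $\Phi_q(P_s,\cdot)$. Write $\mathsf C_qP$ for the output law of the corresponding channel on input $P$.

The mixture identity for entropy gives
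$$I(P_s,\Lambda_q)\ge(1-s)I(P,\Lambda_q)+sI(P',\Lambda_q)+s\,\mathrm{KL}(\mathsf C_qP'\|\mathsf C_qP_s),$$
where we dropped the nonnegative term $(1-s)\mathrm{KL}(\mathsf C_qP\|\mathsf C_qP_s)$. The analogous inequality holds for $H$. Summing, and using $\Psi(P)\ge\Psi(P_s)$, we obtain
$$\Psi(P)-\Psi(P')\ge\mathrm{KL}(P'\|P_s)+\sum_{q\in\mathcal Q}\frac1q\,\mathrm{KL}(\mathsf C_qP'\|\mathsf C_qP_s). \tag{6}$$

Balance means that $\mathbb E_P\phi_+\ge1/3$. Also $\mathbb E_P\phi_+\le1/8+\sum_a2a\,P(\phi\ge a)$, where $a$ runs over the at most $L$ powers of two in $[1/8,d/\tau]$. For one such $a$,
$$p:=P(\phi\ge a)\ge\frac1{10aL}.$$
The event $\{\phi\ge a\}$ has probability at least $p/2$ under $P_s$, and probability zero under $P'$. If $a\le L^4$, the first term of (6) is at least $p/2\ge L^{-6}$.

Otherwise choose $q\in\mathcal Q$ with $L^4/(2a)<q\le L^4/a$. By Lemma 11, the noise $\xi$ of this channel has $\mathbb E\rho(\xi)\le36a/L^3$. Gaussian concentration for seminorms gives
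$$\Pr(\rho(\xi)\ge a/2)\le e^{-\Omega(L^6)}\le p/16 .$$
Consider the output event $\phi(\tilde x+\xi)\ge a/2$. It has probability at least $p/4$ on input $P_s$. It has probability at most $p/16$ on input $P'$, whose support satisfies $\phi\le0$. Relative entropy dominates squared Hellinger distance, so this term of (6) is at least
$$\frac1q\Big(\sqrt{p/4}-\sqrt{p/16}\Big)^2=\frac p{16q}\ge\frac1{160L^5}\ge L^{-6}.\qquad■$$

**Proof of Theorem 10** Since $I\ge0$, we have $\Phi_q(P,\Lambda)\ge d\log\tau\ge-dL$ for every $\Lambda$. For $\Lambda=(q/d^2)I$ we have $I(P,\Lambda)\le\frac12\mathbb E[x^\top\Lambda x]\le q/2$, and hence $\Phi_q(P,\Lambda)\le dL$. Also $0\le H\le dL$. Thus $|\Psi|\le2dL^2$. By Lemma 12, $\Psi(P_{U_i})$ falls by at least $L^{-6}$ at each step. ■

## 5. General convex functions

It remains to produce balanced cuts that spare a good point. We pass from a distribution to a cube using the following theorem.

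**Theorem 13 (Talagrand, 1990)** *Every $n$-dimensional subspace of $L_1$, with $n\ge2$, embeds linearly with distortion at most $2$ into $\ell_1^N$, where $N=O(n\log n)$.*

By John's theorem we may assume $B\subseteq K\subseteq dB$, where $B$ is the unit ball. Let $K_1=(1-\varepsilon/16)K$ and $K_2=(1-\varepsilon/8)K$. Then $K_2+\frac\varepsilon{16}B\subseteq K_1$ and $K_1+\frac\varepsilon{16}B\subseteq K$. In particular, subgradients of $f$ on $K_1$ have norm at most $32/\varepsilon$.

Let $U_0\subseteq K_2$ be an $(\varepsilon^2/400)$-net with at most $e^{dL}$ points, and let $x^*$ minimize $f$ on $U_0$. Since $f((1-\varepsilon/8)x)\le f(x)+\varepsilon/4$, we have
$$f(x^*)\le\inf_Kf+\varepsilon/3.$$
Set $\tau=\varepsilon^2/(10^4d)$.

**Lemma 14** *Let $P$ be a distribution on $U_0$ with mean $\mu$. We can compute a cut that w.h.p. is balanced for $P$ and, if $f(\mu)>\inf_Kf+2\varepsilon/3$, does not remove $x^*$. W.h.p. this takes $\tilde O(d/4^j)$ queries of accuracy $\eta_j$ for each $j$.*

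**Proof** *Reduction to the cube.* Query $f(\mu)$ at accuracy $\varepsilon/12$, and subtract $\varepsilon/4$ from the answer to obtain $\lambda$. Then
$$\gamma:=\varepsilon/6\le f(\mu)-\lambda\le\varepsilon/3 .$$
Let $\mathcal H$ be the compact set of supporting affine functions of $f-\lambda$ at points of $K_1$, viewed as linear functionals on $\mathbb R^{d+1}$. Their coefficient vectors have $\ell_1$ norm at most $70d/\varepsilon$. The function $F=\max_{h\in\mathcal H}h$ is convex, and $F(s\tilde x)=s(f(x)-\lambda)$ for $x\in K_1$ and $s>0$.

The norm $\|\cdot\|_P$ on linear functionals is that of a subspace of $L_1$. Theorem 13 gives $N=\tilde O(d)$ vectors $a_i\in\mathbb R^{d+1}$ such that, for every $h$,
$$\tfrac12\|h\|_P\le\sum_i|h(a_i)|\le\|h\|_P. \tag{7}$$
Define
$$z(\psi)=\tilde\mu+\tfrac12\sum_i\psi_ia_i,\qquad g(\psi)=F(z(\psi)).$$

Read the upper bound in (7) as an inequality between support functions. It shows that for every $\psi\in[-1,1]^N$,
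$$z(\psi)=\mathbb E_P\big[(1+\theta(x)/2)\,\tilde x\big]+\tau w/2$$
for some function $|\theta|\le1$ and some $w\in[-1,1]^{d+1}$. Hence $z(\psi)=s\tilde x$, where $s\in[0.4,1.6]$ and $x$ is within $3\tau d$ of $K_2$. In particular $x\in K_1$.

So on the cube $|g|\le4$, and one query to $f$ of accuracy $\eta/2$ evaluates $g$ to accuracy $\eta$. Also $g(0)\ge\gamma$, and $g$ is $(70d^2/\varepsilon)$-Lipschitz. Apply Theorem 5 to obtain $y,\omega,t$, and let $G(Z)=g(y+\omega\circ Z)$.

*The ideal cut.* The $a_i$ span $\mathbb R^{d+1}$, so $F$ is almost surely differentiable at $z(y+\omega\circ Z)$. Let $h_Z\in\mathcal H$ be its gradient there, and put
$$h=\mathbb E\big[\mathbf 1_{\{|G(Z)-t|<W\}}\,h_Z\big].$$
If $f(\mu)>\inf_Kf+2\varepsilon/3$, then $f(x^*)\le\lambda$. Every member of $\mathcal H$ is then nonpositive at $\tilde x^*$, so $h(\tilde x^*)\le0$.

Let $T$ be the injective linear map sending a functional $h'$ to $(\omega_ih'(a_i))_{i\le N}$. Almost everywhere, $\nabla\bar G=\frac12\mathbf 1_{\{|G-t|<W\}}Th_Z$. Integration by parts gives
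$$b:=\mathbb E[\bar G(Z)Z]=\tfrac12Th .$$
A second integration by parts gives $\mathbb E\langle\nabla\bar G,Z\rangle=\mathbb E[\bar G\,(|Z|^2-N)]\le W\sqrt{2N}$. Together with (1), this yields
$$h(z(y))=\mathbb E\big[\mathbf 1_{\{|G-t|<W\}}G\big]-\mathbb E\langle\nabla\bar G,Z\rangle\ge\frac{t-W}2-W\sqrt{2N}\ge\frac t3 .$$

By (7) and $|y_i|\le1/2$, we get $\mathbb E_Ph=h(\tilde\mu)\ge t/3-\|h\|_P/4$. By the choice of $\tau$, we have $\mathbb E_P|h|\ge\|h\|_P-t/12$. Averaging the two,
$$\mathbb E_Ph_+\ge\frac t8+\frac38\|h\|_P. \tag{8}$$

*The estimated cut.* Apply Lemma 4 to $G$, with $\sqrt NL^{11}\le2^m<2\sqrt NL^{11}$. Then $\zeta\le\gamma/(20NL^9)$. With $T^+$ denoting the pseudoinverse, define
$$\hat h=2T^+\hat b,\qquad\beta(z)=4\zeta\,|(T^+)^\top z| .$$
We have $(\hat h-h)(z)=2\langle\hat b-b,(T^+)^\top z\rangle$. Lemma 4 therefore gives, for each fixed $z$,
$$\mathbb E\big(|(\hat h-h)(z)|-\beta(z)/2\big)_+\le e^{-L}\beta(z)/2 .$$
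Apply Markov's inequality at $z=\tilde x^*$, and again after integrating over the measure that defines $\|\cdot\|_P$. W.h.p.,
$$\hat h(\tilde x^*)\le h(\tilde x^*)+\beta(\tilde x^*),\qquad\|\hat h-h\|_P\le\|\beta\|_P .$$
The first inequality shows that $(\hat h,\beta)$ spares $x^*$ when required.

To bound $\|\beta\|_P$, consider the random functional $T^+Z$. Since $TT^+$ is an orthogonal projection, $\omega_i(T^+Z)(a_i)=(TT^+Z)_i$ has variance at most one. By (7) and (2),
$$\|\beta\|_P=4\zeta\sqrt{\pi/2}\;\mathbb E\|T^+Z\|_P\le8\zeta\sum_i\frac1{\omega_i}\le\frac tL .$$
Combining this with (8),
$$\mathbb E_P(\hat h-\beta)_+\ge\frac t8+\frac38\|h\|_P-\frac{2t}L\ge\frac13\Big(\|h\|_P+\frac{2t}L\Big)\ge\frac13\big(\|\hat h\|_P+\|\beta\|_P\big).$$
As $\beta\ne0$, the cut is balanced.

*Queries.* Theorem 5 uses $\tilde O(d)$ queries of accuracy $W/(2L^5)$. Lemma 4 uses $\tilde O(d/4^j)$ queries of accuracy $2^{-j-1}W$ for each $j\le m$. We have $W\ge\varepsilon/(\sqrt dL^{O(1)})$ and $2^m\le\sqrt dL^{O(1)}$. So, for $\ell$ a large enough power of $L$, the former queries and the query at $\mu$ can be made at accuracy $\eta_0$. The latter can be made at accuracy $\eta_{j'}$, where $j'=\min\{j,\lfloor\log_2\sqrt d\rfloor\}$. ■

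**Proof of Theorem 1** Start with $U=U_0$. In each round, apply Lemma 14 to $P_U$ and delete the points removed by the cut. Stop when $U$ is empty or after $4dL^8+1$ rounds. Among the means $\mu$ encountered, output the one with the smallest observed value. Abort if a query leaves the cube or the query budget is exceeded.

With probability at least $1-\delta$, all the high probability events hold. By Theorem 10, $U$ then becomes empty, so $x^*$ is removed in some round. By Lemma 14, the mean in that round satisfies $f(\mu)\le\inf_Kf+2\varepsilon/3$. The output is worse by at most $\varepsilon/6$. Multiplying the counts in Lemma 14 by the number of rounds gives the stated bounds for a suitable $\ell=L^{O(1)}$. ■

## 6. Lower bounds

Two known results show that, for $\varepsilon\le1/d$, both parameters of Corollary 2 are optimal up to logarithmic factors.

**Theorem 15 (Zhang et al., 2026)** *There is an absolute constant $L_0$ such that, for large $d$ and $\varepsilon\le d^{-1/2}$, the following holds. Any randomized algorithm that finds an $\varepsilon$-minimizer of every convex $L_0$-Lipschitz function on the unit ball with probability at least $1/2$ needs $\Omega(d^2/\log d)$ exact evaluations.*

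Such functions belong to our class after subtracting $f(0)$ and dividing by $L_0$. The obstruction on the noise level is due to Risteski and Li (2016). We include a short proof of a version in our model.

**Lemma 16** *Let $K$ be the unit ball, let $\varepsilon\le1/d$, and suppose $\theta^2:=2\log(8(n+1))/d<1/9$. A procedure that makes at most $n$ queries, each with $\eta\ge9\varepsilon\theta^2$, succeeds with probability at most $1/4$ on some instance.*

**Proof** Let $A=\varepsilon/\theta^2\le1$ and $f_0(x)=A|x|^2$. The tangent plane of $f_0$ at $z$ is $l_z(x)=f_0(x)-A|x-z|^2$. For a unit vector $w$, let $f_w$ be the supremum of the constant $-1$ and all $l_z$ with $l_z(w)\le-2\varepsilon$. Then $f_w$ is convex, $-1\le f_w\le f_0\le 1$ on $K$, and $f_w(w)\le-2\varepsilon$.

Call $x\in K$ *typical* if $|\langle x,w\rangle|\le\theta|x|$. For typical $x$ and $z=x-3\theta^2w$,
$$|z|^2-2\langle z,w\rangle\ge|x|^2-2\theta|x|+6\theta^2(1-\theta)\ge2\theta^2 .$$
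This says that $l_z(w)\le-2\varepsilon$. Hence $f_w(x)\ge l_z(x)=f_0(x)-9\varepsilon\theta^2>-\varepsilon$. So $f_0(x)$ is a legal answer at a typical point, and no typical point is an $\varepsilon$-minimizer.

Run the procedure with answers from $f_0$, and draw $w$ uniformly at random. All its queries and its output are typical with probability at least $1-2(n+1)e^{-d\theta^2/2}=3/4$. ■

## 7. Open Problems

Our procedure maintains an exponentially large net and maximizes $\Psi$ over distributions on it. The steps in Sections 2 and 3 run in polynomial time, so the difficulty lies in Section 4.

**Question 1** *Can the guarantees of Theorem 1 be achieved in polynomial time?*

Theorem 15 shows that Corollary 3 is tight up to logarithms for constant or logarithmic costs. We have not proved that it is tight for polynomial costs. The recent work on stochastic noise cited above suggests that it can be improved at $\alpha=2$.

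**Question 2** *What is the optimal exponent of $d$ for $c(\eta)=\eta^{-\alpha}$? In particular, how many queries of accuracy close to $\varepsilon/d$ are really needed? Lemma 16 requires one, and Theorem 1 uses $\tilde O(d)$.*
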